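# Optimal Stopping Exponents for Simultaneous Perturbation Stochastic Approximation on Quadratics with Unknown Curvature

Claude

*Autonomous unpublished manuscript*

*Abstract*— **We ask how long simultaneous perturbation stochastic approximation (SPSA) must run before it can be stopped with guaranteed accuracy when no lower bound on the curvature is supplied. We treat strictly convex quadratics in $n\ge2$ variables, Gaussian noise of known variance, gain $(n+k)^{-1}$, and perturbation size $(n+k)^{-1/6}$. Running times are analyzed for Hessians $H\succ I/3$. With symmetric Bernoulli perturbations, we determine the exponent of the best stopping time as a power of $1/\gamma$ when the error probability $\gamma$ tends to zero. The lower bounds in this case hold on average over the position of the minimizer. Over $I/2\preceq H\preceq I$, the worst exponent lies between $6(n-1)$ and $6n$, and the stopping time can be exponential in $n$ already at $\gamma=0.01$. If the rule sees only gradient estimates and the gain is optimal in one eigendirection, the probability that it ever stops tends to zero with $\gamma$. In contrast, order $\log^3(1/\gamma)$ is necessary and sufficient when all measurements are used and the symmetric perturbations have a nonconstant modulus, bounded above and away from zero.**

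## I. INTRODUCTION

SPSA [1] minimizes an unknown function using two noisy measurements per iteration. Its perturbations are usually drawn from the symmetric Bernoulli distribution, which is optimal for the asymptotic mean square error [2].

Wada and Fujisaki [3] gave a stopping rule for SPSA on convex quadratics. It guarantees a prescribed accuracy with probability $1-\gamma$ after a number of iterations polynomial in $1/\gamma$ and in the dimension $n$. The rule needs a known positive lower bound on the Hessian. More recent finite-sample results need the same information. The bounds of Ye [4] for a two-point method, and the data-driven distance certificates of Aolaritei, Lévy, Bach, and Jordan [5] for stochastic gradient descent, are logarithmic in $1/\gamma$ when the strong convexity constant is known. Classical rules [6], [7] estimate the unknown quantities from the run, but their guarantees are asymptotic.

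In this paper, we ask whether *an SPSA run can itself supply the curvature bound needed to stop it, and how long this takes.* We leave the algorithm of [3] unchanged and allow any data-dependent rule. For Gaussian noise and Hessians $H\succ I/3$, we find the optimal exponent of $1/\gamma$. Both the polynomial dependence on $n$ and the logarithmic dependence on $1/\gamma$ are lost. The Bernoulli distribution is responsible for the power law in $1/\gamma$, since perturbations of nonconstant modulus give a polylogarithmic time.

Several ingredients have precedents.

- Lai and Robbins [8] showed that a Robbins–Monro run gains information about the slope at a logarithmic rate. An example in Lai and Wei [9] shows that least squares can be inconsistent for such a design. The mechanism of that example underlies Theorem 1(c).
- Belomestny, Naumov, and Samsonov [10], following Ni and Huo, compare two nearby quadratics to bound the accuracy of variance estimation from one trajectory.
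- Passing to an unidentifiable limit is the idea of Gleser and Hwang [11]. Our volume argument follows Rissanen [12], and mixtures of likelihood ratios are classical [13].
- Hessian estimation from perturbations of nonconstant modulus appears in [14].

To our knowledge, none of the earlier work determines the time needed for valid stopping, in terms of either $\gamma$ or $n$.

Section II formulates the problem and states the results. Sections III and IV prove Theorems 1 and 2. Section V interprets them and treats other perturbation distributions. Section VI evaluates the bounds, and Section VII concludes.

## II. PROBLEM FORMULATION AND MAIN RESULTS

Let $n\ge2$ and consider the unknown objective function
$$f(x)=\tfrac12(x-x^*)^{\mathrm T}H(x-x^*)+f^*,\qquad H\succ0 .$$
Put $t_k=n+k$ and $c_k=t_k^{-1/6}$. Starting from a fixed $x_1$, SPSA computes
$$y_k^\pm=f(x_k\pm c_k\delta_k)+\varepsilon_k^\pm,\qquad x_{k+1,l}=x_{k,l}-\frac{y_k^+-y_k^-}{2t_kc_k\delta_{k,l}},\quad l=1,\dots,n. \tag{1}$$
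The noises are independent $N(0,\sigma^2)$ variables with known $\sigma>0$. Except in Theorem 3, the $\delta_{k,l}$ are independent uniform signs, independent of the noise. We write $\mathsf P_f$ for the law of the run and $\|\cdot\|$ for the Euclidean norm and its induced matrix norm.

We distinguish two classes of stopping times $T\in\mathbb N\cup\{\infty\}$.

- A *full rule* decides whether $T\le k$ from $(\delta_j,y_j^+,y_j^-)_{j<k}$.
- A *gradient rule* decides from $(\delta_j,y_j^+-y_j^-)_{j<k}$. These data determine the gradient estimates and the iterates $x_1,\dots,x_k$.

Fix $\alpha\in[0,1)$ and $\beta>0$. We call $T$ *$\gamma$-valid* if
$$\mathsf P_f\big(T<\infty,\ \|x_T-x^*\|>\alpha\|x_1-x^*\|+\beta\big)\le\gamma \tag{2}$$
for every strictly convex quadratic $f$. This is the criterion of [3], where it is required only for $I/2\preceq H\preceq I$.

We study the stopping time when $A\doteq H-I/3\succ0$. This is the usual condition for the convergence rate $k^{-1/3}$, and it covers the class of [3]. For symmetric $D$, define
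$$J(D)=\tfrac14\operatorname{tr}(DA^{-1}D).$$
Let $\mathcal D_{\rm grad}$ be the space of symmetric matrices and $\mathcal D_{\rm full}$ the space of diagonal matrices with trace zero. For either class of rules, with the corresponding $\mathcal D$, set
$$\kappa(H)=\min\Big\{J(H-G)-\tfrac13\dim\ker G:\ G\succeq0\text{ singular},\ H-G\in\mathcal D\Big\}. \tag{3}$$
A feasible $G$ is found by moving from $H$ along any ray in $\mathcal D_{\rm full}$. The minimum is attained because the objective is coercive and lower semicontinuous.

*Theorem 1:* Fix one of the two classes. In (a) and (c), fix $H\succ I/3$, $f^*$, and a bounded Borel set $B\subset\mathbb R^n$, and take suprema over the $\gamma$-valid rules of the class.

(a) If $p>0$ and $p\kappa(H)<1$, then
$$\lim_{\gamma\to0}\ \sup_T\int_B\mathsf P_f(T\le\gamma^{-p})\,\mathrm dx^*=0 .$$

(b) The class contains $\gamma$-valid rules $T_\gamma$, not depending on $f$ or $p$, such that
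$$\lim_{\gamma\to0}\mathsf P_f(T_\gamma\le\gamma^{-p})=1$$
for every $f$ with $H\succ I/3$ and every $p$ with $p\kappa(H)>1$.

(c) For gradient rules, if $2/3$ is an eigenvalue of $H$, then
$$\lim_{\gamma\to0}\ \sup_T\int_B\mathsf P_f(T<\infty)\,\mathrm dx^*=0 .$$

Thus the optimal exponent is $1/\kappa(H)$. It does not depend on $\sigma$, $\alpha$, or $\beta$.

*Corollary 1:* If $\lambda_1,\dots,\lambda_n>1/3$ are the eigenvalues of $H$, then
$$\kappa_{\rm grad}(H)=\min_l\frac{(\lambda_l-2/3)^2}{4(\lambda_l-1/3)} . \tag{4}$$
In particular, $\kappa_{\rm grad}(H)\le1/24$ whenever $I/2\preceq H\preceq I$. Moreover,
$$6(n-1)\le\sup_{I/2\preceq H\preceq I}\frac1{\kappa_{\rm full}(H)}\le6n .$$

*Proof:* Let $\Pi$ be the orthogonal projection onto $\ker G$, and put $X=H-G-\frac23\Pi$. Expanding $J(X)$ and using $(H-G)\Pi=(A+I/3)\Pi$ gives
$$J(X)=J(H-G)-\tfrac13\dim\ker G. \tag{5}$$
For a unit vector $q\in\ker G$, we have $Xq=(H-\frac23I)q$ and $J(X)\ge\frac14q^{\mathrm T}XA^{-1}Xq$. This proves "$\ge$" in (4). Equality is attained by $G=H-\lambda_lq_lq_l^{\mathrm T}$ for a suitable unit eigenvector $q_l$. The function of $\lambda_l$ in (4) is convex and equals $1/24$ at both $1/2$ and $1$.

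For full rules, $|\operatorname{tr}X|\ge2/3$. If $H\preceq I$, the Cauchy–Schwarz inequality gives
$$J(X)\ge\frac{(\operatorname{tr}X)^2}{4\operatorname{tr}A}\ge\frac1{6n}.$$
Finally, $H=\operatorname{diag}(\frac23,1,\dots,1)$ and $H-G=\frac23\operatorname{diag}(1,\frac{-1}{n-1},\dots,\frac{-1}{n-1})$ give $J(X)=1/(6(n-1))$. ■

The next theorem shows that these effects also occur at a fixed confidence level.

*Theorem 2:* Let $H=\frac23I$, fix $f^*$, and draw $x^*$ from $N\big(x_1,\frac34\sigma^2(n+1)^{-2/3}I\big)$. Let $\mathsf P$ be the resulting law and let $\gamma\in(0,1)$. Every $\gamma$-valid gradient rule satisfies
$$\mathsf P(T<\infty)\le\frac{1.6}{\log(1/\gamma)} .$$
Every $\gamma$-valid full rule satisfies, for all $k\ge1$,
$$\mathsf P(T\le k)\le\frac1{\log(1/\gamma)}\left(1.4+\frac{50\sigma^2}{n^{1/3}}+\frac{5+\log k}{3(n-1)}\right). \tag{6}$$

For example, if $\gamma=0.01$ and $n\ge(250\sigma^2)^3$, then $T>\exp(2n-7)$ with probability greater than $1/2$.

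## III. PROOF OF THEOREM 1

Let $g$ be a quadratic with Hessian $G$. Define the residuals
$$\varepsilon_j^\pm(g)=y_j^\pm-g(x_j\pm c_j\delta_j),\qquad r_j(g)=\frac{\varepsilon_j^+(g)-\varepsilon_j^-(g)}{\sqrt2\sigma},\qquad s_j(g)=\frac{\varepsilon_j^+(g)+\varepsilon_j^-(g)}{\sqrt2\sigma}.$$
Under $\mathsf P_g$, the $r_j(g)$ and $s_j(g)$ are independent standard normal variables, independent of the perturbations. Up to a factor not depending on $g$, the density of the data of a full rule at time $k$ is
$$\exp\Big(-\tfrac12\sum_{j<k}\big[r_j(g)^2+s_j(g)^2\big]\Big).$$
For a gradient rule, the terms $s_j(g)$ are omitted.

We use the notation
$$\sigma_0=\sigma/\sqrt2,\quad e_j=x_j-x^*,\quad w_j=t_j^{1/3}e_j/\sigma_0,\quad \xi_j=r_j(f),\quad\zeta_j=s_j(f),$$
$$D=H-G,\qquad b=-\nabla g(x^*)/\sigma_0,\qquad b_0=(f^*-g(x^*))/\sigma_0 .$$
Direct substitution gives
$$r_j(g)=\xi_j+t_j^{-1/2}\delta_j^{\mathrm T}\big(Dw_j+t_j^{1/3}b\big), \tag{7}$$
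$$s_j(g)=\zeta_j+b_0+b^{\mathrm T}e_j+\frac{e_j^{\mathrm T}De_j+c_j^2\delta_j^{\mathrm T}D\delta_j}{2\sigma_0}, \tag{8}$$
$$w_{j+1}=(1+t_j^{-1})^{1/3}\big[(I-t_j^{-1}\delta_j\delta_j^{\mathrm T}H)w_j-t_j^{-1/2}\xi_j\delta_j\big]. \tag{9}$$
Note that $\delta_j^{\mathrm T}D\delta_j=0$ for $D\in\mathcal D_{\rm full}$.

Below, $C$ denotes constants independent of $k$, $\gamma$, and $g$. The symbols $O_P$ and $o_P$ refer to $\mathsf P_f$ and are uniform in $g$.

We first show that a valid rule rarely stops on an objective with a flat direction.

*Lemma 1:* Let $g(x)=\frac12(x-m)^{\mathrm T}G(x-m)+f^*$ with $G\succeq0$ singular. Every $\gamma$-valid rule satisfies $\mathsf P_g(T<\infty)\le\gamma$.

*Proof:* Take a unit vector $q\in\ker G$. The function
$$g_\epsilon(x)=g(x)+\tfrac12\epsilon^2\|x-m\|^2-\epsilon q^{\mathrm T}(x-m)$$
is strictly convex with minimizer $m+q/\epsilon$. Fix $k$ and $R$. Since $\alpha<1$, for small $\epsilon$ every point of norm at most $R$ violates the accuracy requirement for $g_\epsilon$. Hence $\mathsf P_{g_\epsilon}(T\le k,\|x_T\|\le R)\le\gamma$.

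As $\epsilon\to0$, the densities at time $k$ converge pointwise. By Scheffé's lemma, the same bound holds under $\mathsf P_g$. Now let $R,k\to\infty$. ■

Next we describe the trajectory. Define
$$S_k=\sum_{j<k}t_j^{-1}w_jw_j^{\mathrm T},\qquad M_k=\sum_{j<k}t_j^{-1/2}\xi_j\delta_jw_j^{\mathrm T}.$$

*Lemma 2:* If $H\succ I/3$, then $\sup_j\mathsf E\|w_j\|^4<\infty$ and
$$AS_k+S_kA+M_k+M_k^{\mathrm T}=I\log k+O_P(1). \tag{10}$$
Furthermore, $M_k=O_P(\sqrt{\log k})$ and $S_k=\frac12A^{-1}\log k+O_P(\sqrt{\log k})$.

*Proof:* Put $A_j=\delta_j\delta_j^{\mathrm T}H-I/3$, so that $\mathsf EA_j=A$. By (9),
$$w_{j+1}=w_j-t_j^{-1}A_jw_j-t_j^{-1/2}\xi_j\delta_j+R_j,\qquad\|R_j\|\le Ct_j^{-3/2}(\|w_j\|+|\xi_j|).$$
Given the past, the expectation of $\|w_{j+1}\|^4$ is therefore at most
$$\|w_j\|^4-4t_j^{-1}\|w_j\|^2w_j^{\mathrm T}Aw_j+Ct_j^{-1}\|w_j\|^2+Ct_j^{-3/2}(1+\|w_j\|^4).$$
For large $j$, this is at most $(1-\lambda_{\min}(A)/t_j)\|w_j\|^4+C/t_j$. The moment bound follows by induction.

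The same expansion gives
$$\begin{aligned}w_{j+1}w_{j+1}^{\mathrm T}-w_jw_j^{\mathrm T}={}&t_j^{-1}\big(\xi_j^2\delta_j\delta_j^{\mathrm T}-A_jw_jw_j^{\mathrm T}-w_jw_j^{\mathrm T}A_j^{\mathrm T}\big)\\&-t_j^{-1/2}\xi_j\big(\delta_jw_j^{\mathrm T}+w_j\delta_j^{\mathrm T}\big)+R_j',\end{aligned}$$
where $\mathsf E\|R_j'\|\le Ct_j^{-3/2}$. Replace $\xi_j^2\delta_j\delta_j^{\mathrm T}$ by $I$ and $A_j$ by $A$. The errors are martingale differences with $L^2$ norm at most $C/t_j$, so their partial sums are bounded in $L^2$. Summing over $j<k$ proves (10).

Finally, $\mathsf E\|M_k\|^2\le C\log k$ for $k\ge2$. The linear map $S\mapsto AS+SA$ is invertible and sends $\frac12A^{-1}$ to $I$, which gives the estimate of $S_k$. ■

The log-likelihood ratio of $f$ against $g$ for the gradient data is
$$\Lambda_k(g)=\tfrac12\sum_{j<k}\big[r_j(g)^2-\xi_j^2\big].$$
We compare it with
$$\Gamma_k(g)=J(D)\log k+\tfrac34k^{2/3}\|b\|^2 .$$

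*Lemma 3:* Let $H\succ I/3$ and $\epsilon>0$. With probability tending to one, all quadratics $g$ satisfy
$$|\Lambda_k(g)-\Gamma_k(g)|\le\epsilon\Gamma_k(g)+\epsilon\log k. \tag{11}$$
If $Hq=\frac23q$ with $\|q\|=1$, $D=\frac23qq^{\mathrm T}$, and $b=0$, then
$$\Lambda_k(g)=\tfrac13\log k+O_P(1). \tag{12}$$

*Proof:* We insert (7). The sum $\sum_{j<k}t_j^{-1}[(\delta_j^{\mathrm T}Dw_j)^2-\|Dw_j\|^2]$ is a quadratic form in $D$. By Lemma 2, its coefficients are martingales bounded in $L^2$. First and second moments also give
$$\sum_{j<k}t_j^{-1/3}\delta_j\delta_j^{\mathrm T}=\tfrac32k^{2/3}(I+o_P(1)),$$
$$\sum_{j<k}t_j^{-1/6}\xi_j\delta_j=O_P(k^{1/3}),\qquad\sum_{j<k}t_j^{-2/3}\|w_j\|=O_P(k^{1/3}).$$
Hence
$$\begin{aligned}\Lambda_k(g)={}&\operatorname{tr}(DM_k)+\tfrac12\operatorname{tr}(DS_kD)+\big(\tfrac34+o_P(1)\big)k^{2/3}\|b\|^2\\&+O_P(1)\big(\|D\|^2+k^{1/3}\|b\|+k^{1/3}\|D\|\|b\|\big).\end{aligned} \tag{13}$$
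We have $\|D\|^2\le C\Gamma_k/\log k$ and $k^{2/3}\|b\|^2\le C\Gamma_k$. Thus Lemma 2 yields $\Lambda_k=(1+o_P(1))\Gamma_k+O_P(1)\sqrt{\Gamma_k}$, which implies (11).

In the second case, (13) reads
$$\Lambda_k=\tfrac13\big(2q^{\mathrm T}M_kq+\tfrac23q^{\mathrm T}S_kq\big)+O_P(1).$$
Since $Aq=q/3$, the bracket equals $\log k+O_P(1)$ by (10). ■

*Proof of (a):* Let $G$ attain (3), and put $d=\dim\ker G$. Write $x^*=m+\theta$ with $\theta\in\ker G$ and $m\perp\ker G$. Let $g_m$ be the function in Lemma 1. It has $b=0$ and $b_0=0$, and it does not depend on $\theta$.

Let $\ell_k$ be the log-likelihood ratio of $f$ against $g_m$ for the data of the class. For gradient rules, $\ell_k=\Lambda_k(g_m)$. For full rules, (8) adds the term
$$\sum_{j<k}\big(\zeta_j\mu_j+\tfrac12\mu_j^2\big),\qquad\mu_j=\frac{e_j^{\mathrm T}De_j}{2\sigma_0}.$$
This term is $O_P(1)$ because $\mathsf E\mu_j^2\le Ct_j^{-4/3}$. In both cases, $\ell_k/\log k\to J(D)$ in probability.

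For any numbers $z$ and $\rho>0$, a change of measure gives
$$\mathsf P_f(T\le k,\ \ell_k\le z,\ \|e_k\|\le\rho)\le \exp(z)\,\mathsf P_{g_m}(T\le k,\ \|x_k-m-\theta\|\le\rho).$$
For fixed data, the set of $\theta$ with $\|x_k-m-\theta\|\le\rho$ has $d$-dimensional volume at most $(2\rho)^d$. We integrate over $\theta$, apply Lemma 1, and integrate over $m$ in the projection of $B$. The result is
$$\int_B\mathsf P_f(T\le k)\,\mathrm dx^*\le\int_B\mathsf P_f(\ell_k>z\text{ or }\|e_k\|>\rho)\,\mathrm dx^*+C_B\,\gamma\exp(z)\rho^d, \tag{14}$$
where $C_B$ depends only on $B$ and $G$. The right-hand side does not depend on $T$.

Take $k=\lfloor\gamma^{-p}\rfloor$, $z=(J(D)+\epsilon)\log k$, and $\rho=k^{-1/3+\epsilon}$. The integral on the right tends to zero by dominated convergence. The last term is at most $C_Bk^{\kappa(H)-1/p+(d+1)\epsilon}$, which tends to zero for small $\epsilon$. ■

*Proof of (c):* Apply (14) with $G=H-\frac23qq^{\mathrm T}$, where $q$ is a unit eigenvector for $2/3$, so that $d=1$. Take $z=\frac13\log k+R$ and $\rho=Rk^{-1/3}$. By (12), Lemma 2, and dominated convergence, the integral on the right tends to zero as $R\to\infty$, uniformly in $k$. The last term is $C_B\gamma R\exp(R)$. Let $k\to\infty$, then $\gamma\to0$, and then $R\to\infty$. ■

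*Construction of the rule:* We test every strictly convex quadratic $g$ at the times $k=2^i$, $i\ge2$. Put
$$\gamma_k=\frac{\gamma}{i(i-1)},\qquad L_k=\log\frac{4n^2}{\gamma_k},\qquad h_k=\frac{k^{2/3}}{\log k}.$$
Fix a probability measure $\pi$ with full support on the positive definite matrices. Let $\pi_{g,k}$ be the Gaussian law on $\mathbb R^n$ with density proportional to
$$\exp\big(-\|\theta\|^2-h_k\|\nabla g(\theta)\|^2\big).$$
This law spreads out only along the nearly flat directions of $g$, which is needed to match (3). With $f_{K,\theta}(x)=\frac12(x-\theta)^{\mathrm T}K(x-\theta)$ and $j'=j+k/4$, define
$$W_k(g)=\iint\exp\Big(\tfrac12\sum_{j<k}\big[r_j(g)^2-r_j(f_{K,\theta})^2\big]\Big)\,\pi(\mathrm dK)\,\pi_{g,k}(\mathrm d\theta),$$
$$U_k(g)=\sum_{k/2\le j<3k/4}\delta_j\delta_j^{\mathrm T}\big(s_j(g)-s_{j'}(g)\big).$$

Let $\mathcal C_k$ be the set of strictly convex quadratics with $W_k(g)<2/\gamma_k$. For full rules, we also require every entry of $U_k(g)$ to have modulus less than $\sqrt{kL_k}$. Let $T_\gamma$ be the first $k=2^i$ at which
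$$\|\nabla g(x_k)\|\le\beta\lambda_{\min}(G)\quad\text{for all }g\in\mathcal C_k. \tag{15}$$
Membership in $\mathcal C_k$ and violation of the inequality in (15) are open conditions on $g$. It therefore suffices to check rational coefficients, and $T_\gamma$ is a stopping time.

Under $\mathsf P_f$, the variable $W_k(f)$ has mean one, and each entry of $U_k(f)$ is $N(0,k/2)$. Markov's inequality and the Gaussian tail bound give $\mathsf P_f(f\notin\mathcal C_k)\le\gamma_k$. If $f\in\mathcal C_k$, then (15) implies $\|x_k-x^*\|\le\beta$. Since the $\gamma_k$ sum to $\gamma$, the rule is $\gamma$-valid.

To bound its stopping time, let $N_\epsilon(G)$ be the number of eigenvalues of $G$ that are at most $\epsilon$.

*Lemma 4:* Let $H\succ I/3$ and $\epsilon\in(0,1/4)$. With probability tending to one, all strictly convex quadratics $g$ satisfy
$$\log W_k(g)\ge(1-2\epsilon)\Gamma_k(g)-\big(\tfrac13N_\epsilon(G)+5\epsilon\big)\log k .$$

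*Proof:* We work on the event (11). The integrand in $W_k(g)$ is $\exp(\Lambda_k(g)-\Lambda_k(f_{K,\theta}))$. Restrict the integral to $J(H-K)<\epsilon$ and to the ball $\Theta_k=\{\theta:\|\theta-x^*\|\le k^{-1/3}\}$. There $\Gamma_k(f_{K,\theta})\le\epsilon\log k+C$, so $\Lambda_k(f_{K,\theta})\le3\epsilon\log k$ for large $k$. Thus
$$\log W_k(g)\ge(1-\epsilon)\Gamma_k(g)-4\epsilon\log k-C+\log\pi_{g,k}(\Theta_k).$$

The normalizing integral of $\pi_{g,k}$ is at most
$$C\det(I+h_kG^2)^{-1/2}\le Ch_k^{-(n-N_\epsilon(G))/2}.$$
On $\Theta_k$,
$$\|\theta\|^2+h_k\|\nabla g(\theta)\|^2\le C+2h_k\big(\sigma_0^2\|b\|^2+k^{-2/3}\|G\|^2\big)\le C+\frac{C\,\Gamma_k(g)}{\log k}.$$
The volume of $\Theta_k$ is a constant times $k^{-n/3}$. Hence
$$\log\pi_{g,k}(\Theta_k)\ge-\tfrac13N_\epsilon(G)\log k-\tfrac n2\log\log k-C-\frac{C\,\Gamma_k(g)}{\log k},$$
and the lemma follows for large $k$. ■

*Proof of (b):* Let $k$ be the largest power of two not exceeding $\gamma^{-p}$. Then $\log(2/\gamma_k)=(1/p+o(1))\log k$. By Lemma 4 with $\epsilon=1/8$, with probability tending to one every $g\in\mathcal C_k$ satisfies
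$$\|D\|\le C,\qquad\|b\|\le Ck^{-1/3}\sqrt{\log k}. \tag{16}$$

For full rules, we insert (8) into $U_k$. The constant $b_0$ cancels, and Lemma 2 gives
$$\begin{aligned}U_k(g)-U_k(f)={}&\frac1{2\sigma_0}\sum_j\delta_j\delta_j^{\mathrm T}\big(c_j^2\delta_j^{\mathrm T}D\delta_j-c_{j'}^2\delta_{j'}^{\mathrm T}D\delta_{j'}\big)\\&+O_P(k^{2/3})\|b\|+O_P(k^{1/3})\|D\|.\end{aligned} \tag{17}$$
The summands are independent and linear in $D$, so the sum differs from its mean by $O_P(k^{1/6})\|D\|$. The mean has off-diagonal entries $2D_{ll'}\sum_jc_j^2$ and diagonal entries $(\operatorname{tr}D)\sum_j(c_j^2-c_{j'}^2)$. Both scalar sums have exact order $k^{2/3}$. For $g\in\mathcal C_k$, the left-hand side of (17) is $O_P(\sqrt{k\log k})$. Together with (16), this gives
$$\operatorname{dist}(D,\mathcal D)=o_P(1)\quad\text{uniformly over }g\in\mathcal C_k .$$
For gradient rules, this distance is zero.

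Consequently, for each $\epsilon\in(0,1/4)$, with probability tending to one every $g\in\mathcal C_k$ satisfies
$$\operatorname{dist}(H-G,\mathcal D)\le\epsilon,\qquad(1-2\epsilon)J(H-G)-\tfrac13N_\epsilon(G)\le\tfrac1p+6\epsilon. \tag{18}$$

We claim that, for small $\epsilon$, any $G\succeq0$ satisfying (18) has $N_\epsilon(G)=0$. Otherwise, take counterexamples along a sequence $\epsilon\to0$. They are bounded by (18). Along a subsequence they converge to some $G_0\succeq0$, with $N_\epsilon(G)$ equal to a constant $d\ge1$. Then $H-G_0\in\mathcal D$, $\dim\ker G_0\ge d$, and $J(H-G_0)-d/3\le1/p$. This contradicts $\kappa(H)>1/p$.

Fix such a small $\epsilon$. With probability tending to one, every $g\in\mathcal C_k$ has $\lambda_{\min}(G)>\epsilon$ and, by (16),
$$\|\nabla g(x_k)\|\le\sigma_0\|b\|+C\|e_k\|\le\beta\epsilon .$$
Then (15) holds, so $T_\gamma\le k\le\gamma^{-p}$. ■

## IV. PROOF OF THEOREM 2

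We need moment bounds that are uniform in $n$. Under $\mathsf P$, we have $w_1\sim N(0,\frac32I)$, and the coordinates of each $w_j$ are exchangeable. Put
$$\eta_j=\frac2{3t_j},\qquad u_j=\tfrac23\mathsf Ew_{j,1}^2,\qquad v_j=\tfrac23\big(\mathsf Ew_{j,1}^4\big)^{1/2}.$$
Then $u_1=1$, $v_1=\sqrt3$, $n\eta_j\le2/3$, and $3n\sum_j\eta_j^2\le4/3$.

*Lemma 5:* For all $k\ge1$,
$$\sum_{j<k}\eta_ju_j\le\sum_{j<k}\eta_j+\tfrac73-u_k,\qquad v_k\le3\exp(4/3).$$

*Proof:* Write $\eta=\eta_j$. By (9), $w_{j+1,1}=(1+t_j^{-1})^{1/3}[(1-\eta)w_{j,1}+Y]$, where
$$Y=-\delta_{j,1}\Big(\eta\sum_{l\ge2}\delta_{j,l}w_{j,l}+t_j^{-1/2}\xi_j\Big).$$
Given $w_j$, the variable $Y$ is symmetric with variance $V=\eta^2\sum_{l\ge2}w_{j,l}^2+t_j^{-1}$ and fourth moment at most $3V^2$. Since $(1+t_j^{-1})^{2/3}\le1+\eta$,
$$u_{j+1}\le(1+\eta)\big[(1-2\eta+n\eta^2)u_j+\eta\big]\le\big(1-\eta+(n-1)\eta^2\big)u_j+\eta+\eta^2 .$$
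If $u_j\le3$, it follows that
$$u_{j+1}\le(1-\eta)u_j+\eta+3n\eta^2\le3.$$
By induction this holds for all $j$. Summing its first inequality proves the first claim.

Given $w_j$, the fourth moment of $(1-\eta)w_{j,1}+Y$ is at most $((1-\eta)^2w_{j,1}^2+3V)^2$. Minkowski's inequality and exchangeability give
$$v_{j+1}\le(1+\eta)\big[(1-2\eta+3n\eta^2)v_j+3\eta\big]\le\exp(3n\eta^2)\max\{v_j,3\}.$$
Iterating proves the second claim. ■

Set $\omega=0$ for gradient rules and $\omega=1/(n-1)$ for full rules, and take
$$D=\tfrac23\operatorname{diag}(1,-\omega,\dots,-\omega).$$
Then $G=H-D\succeq0$, and its kernel is the first coordinate axis. Write $x^*=m+\theta$ and define $g_m$ as in Section III. Let $Z$ denote the data of the class at time $k$. Let $\mathsf Q$ be the law under which $x^*$ has the same Gaussian distribution and $Z$ is generated by $g_m$. Lemma 1 gives $\mathsf Q(T\le k)\le\gamma$.

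Under $\mathsf Q$, $\theta$ is independent of $(m,Z)$. The chain rule for relative entropy gives
$$\Delta\doteq\mathrm{KL}(\mathsf P_{m,Z}\,\|\,\mathsf Q_{m,Z})=\mathrm{KL}(\mathsf P_{\theta,m,Z}\,\|\,\mathsf Q_{\theta,m,Z})-\mathrm I(\theta;m,Z), \tag{19}$$
where $\mathrm I$ is mutual information under $\mathsf P$.

*First term:* By (7), the differences of the measurements contribute
$$\tfrac12\sum_{j<k}t_j^{-1}\mathsf E\|Dw_j\|^2=\frac{1+\omega}2\sum_{j<k}\eta_ju_j .$$
For full rules, the sums of the measurements contribute a further amount $\Delta_0$. Since $\mathsf E(w_j^{\mathrm T}Dw_j)^2\le2v_j^2$, equation (8) and Lemma 5 give
$$\Delta_0=\frac{\sigma_0^2}8\sum_{j<k}t_j^{-4/3}\,\mathsf E(w_j^{\mathrm T}Dw_j)^2\le\frac{27\exp(8/3)}8\,\frac{\sigma^2}{n^{1/3}}\le\frac{50\sigma^2}{n^{1/3}}.$$
For gradient rules, put $\Delta_0=0$.

*Second term:* We estimate the first coordinate of $x^*$ by $x_{k,1}$. Lemma 6(ii) in the Appendix gives
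$$\mathrm I(\theta;m,Z)\ge\tfrac13\log(t_k/t_1)-\tfrac12\log u_k .$$

We insert these bounds into (19) and use Lemma 5, the inequality $1-u_k+\log u_k\le0$, and
$$\sum_{j<k}t_j^{-1}\le\log\frac{n+k-1}n\le\min\Big\{\log k,\ \log\frac{t_k}{t_1}+\frac1n\Big\}.$$
The terms $\frac13\log(t_k/t_1)$ cancel, leaving
$$\Delta\le\frac23+\frac1{3n}+\omega\Big(\frac13\log k+\frac76\Big)+\Delta_0 .$$
By Lemma 6(i), $\mathsf P(T\le k)\log(1/\gamma)\le\Delta+\log2$. For $\omega=0$, the right-hand side is less than $1.6$ for every $k$. For $\omega=1/(n-1)$, we obtain (6). ■

## V. SOME REMARKS

We first interpret the eigenvalue $2/3$. With gain $a/t_k$, the asymptotic variance along an eigenvector with eigenvalue $\lambda$ is proportional to $a^2/(a\lambda-1/3)$ [1]. It is smallest when $a\lambda=2/3$. At $a=1$, its relative excess over the minimum is $3(\lambda-2/3)^2/(4(\lambda-1/3))$. By (4), the exponent for gradient rules is therefore $3$ divided by the smallest relative excess variance. Better tuning makes the run harder to certify.

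Second, the unknown position of the minimizer matters. Comparing $f$ with a single flat objective gives the information rate $J(H-G)$. By (5), this is at least $1/3$, so that comparison never yields an exponent above $3$. Both the exponential dependence on $n$ and the failure to stop come from the term $-\frac13\dim\ker G$ in (3).

Third, the power law is special to perturbations of constant modulus.

*Theorem 3:* In (1), let the $\delta_{k,l}$ be independent copies of a symmetric random variable, independent of the noise. Suppose its modulus is bounded, bounded away from zero, and not almost surely constant. Then there are $\gamma$-valid full rules $T_\gamma$ and a constant $C_*$ such that, for every $f$ with $H\succ I/3$,
$$\lim_{\gamma\to0}\mathsf P_f\big(T_\gamma\le C_*\log^3(1/\gamma)\big)=1 .$$
Conversely, for every such $f$ and every $k_\gamma=o(\log^3(1/\gamma))$, we have $\mathsf P_f(T\le k_\gamma)\to0$ uniformly over $\gamma$-valid full rules.

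*Proof:* Equations (7) and (8) and Lemma 1 are unchanged. In (9), the update direction becomes the entrywise inverse $\bar\delta_j$ of $\delta_j$. This vector is bounded and $\mathsf E\bar\delta_j\delta_j^{\mathrm T}=I$, so the proof of $\sup_j\mathsf E\|w_j\|^4<\infty$ still applies.

For the converse, take $g\equiv f^*$. By (7) and (8), the relative entropy of $\mathsf P_f$ from $\mathsf P_g$ at time $k$ is at most $C\sum_{j<k}t_j^{-2/3}\le Ck^{1/3}$. Lemmas 1 and 6(i) give the claim.

For the rule, put $m_2=\mathsf E\delta_{1,1}^2$ and
$$U_k'(g)=\sum_{k/2\le j<3k/4}(\delta_j\delta_j^{\mathrm T}-m_2I)\big(s_j(g)-s_{j'}(g)\big),\qquad V_k(g)=\sum_{k/2\le j<k}\delta_jr_j(g).$$
Under $\mathsf P_g$, given the perturbations, each of their at most $2n^2$ entries is centered normal with variance at most $C_0k$ for a known $C_0$. Let $\mathcal C_k$ consist of the strictly convex $g$ for which all entries have modulus less than $\sqrt{2C_0kL_k}$, and stop according to (15). Since $\mathsf P_f(f\notin\mathcal C_k)\le\gamma_k$, the rule is $\gamma$-valid.

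The matrix $\mathsf E[(\delta_1\delta_1^{\mathrm T}-m_2I)\delta_1^{\mathrm T}D\delta_1]$ has off-diagonal entries $2m_2^2D_{ll'}$ and diagonal entries $\operatorname{Var}(\delta_{1,1}^2)D_{ll}$. It is thus an invertible linear function of $D$. We expand $V_k(g)-V_k(f)$ by (7), and $U_k'(g)-U_k'(f)$ as in (17). With probability tending to one as $k\to\infty$, we have $f\in\mathcal C_k$ and every $g\in\mathcal C_k$ satisfies
$$k^{5/6}\|b\|\le C\sqrt{kL_k}+O_P(k^{1/2})\|D\|,$$
$$k^{2/3}\|D\|\le C\sqrt{kL_k}+O_P(k^{2/3})\|b\|+O_P(k^{1/3})\|D\|.$$
Here $C$ does not depend on $f$. Substituting the first inequality into the second gives $\|D\|\le2Ck^{-1/6}\sqrt{L_k}$ with probability tending to one.

Let $k$ be the largest power of two not exceeding $C_*\log^3(1/\gamma)$. Then $L_k=(1+o(1))\log(1/\gamma)$. For large $C_*$, we obtain $\|D\|\le1/6$ and $\|b\|=o_P(1)$ on $\mathcal C_k$. Hence $\lambda_{\min}(G)\ge1/6$ and $\|\nabla g(x_k)\|=o_P(1)$, so (15) holds with probability tending to one. ■

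## VI. NUMERICAL EXAMPLES

We evaluate the bounds for the parameters $\sigma=0.025$ and $\alpha=\beta=\gamma=0.01$ used in [3]. No simulation is involved.

The second column of the table is the number of iterations that suffices when $I/2\preceq H\preceq I$ is known. It comes from inequality (15) of [3], which gives the threshold $\tau_1$ stated there with its bracket squared. The third column is $\exp(2n-7)$. By Theorem 2, every valid full rule exceeds it with probability greater than $1/2$ on the problem with $H=\frac23I$ considered there.

| $n$ | Sufficient with known curvature bounds | Necessary without them |
|---|---|---|
| 20 | $1.2\times10^{9}$ | $2.1\times10^{14}$ |
| 30 | $2.6\times10^{9}$ | $1.0\times10^{23}$ |
| 50 | $7.1\times10^{9}$ | $2.4\times10^{40}$ |

On the same problem, in every dimension $n\ge2$, each valid gradient rule runs forever with probability greater than $0.65$.

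## VII. CONCLUDING REMARKS

For quadratics with Gaussian noise and $H\succ I/3$, we have determined the optimal exponent for stopping Bernoulli SPSA without prior knowledge of the curvature. The curvature bound assumed in [3] is essential to its polynomial complexity. Removing it can make the stopping time exponential in the dimension, although the iterates are unchanged. Perturbations of nonconstant modulus reduce the dependence on the error probability to $\log^3(1/\gamma)$.

Our rules satisfy (2) for every $\gamma$, but the upper bounds on their stopping times are asymptotic for each fixed objective. We have not studied the computational cost of checking (15).

## APPENDIX

The following standard facts follow from the data processing inequality and the maximum entropy property of the normal distribution.

*Lemma 6 ([15]):*

(i) If $\mathsf P$ and $\mathsf Q$ are probability measures and an event $E$ has $\mathsf Q(E)\le\gamma<1$, then
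$$\mathsf P(E)\log(1/\gamma)\le\mathrm{KL}(\mathsf P\,\|\,\mathsf Q)+\log2 .$$

(ii) If $\theta$ is a nondegenerate real normal variable and $\hat\theta$ is a function of $Z$, then
$$\mathrm I(\theta;Z)\ge\frac12\log\frac{\operatorname{Var}\theta}{\mathsf E(\hat\theta-\theta)^2}.$$
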